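# The Price of Lipschitz Constraints in PAC-Bayesian Certificates for Physics-Informed Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-gradient PAC-Bayes certificates for physics-informed learning require an envelope on the squared gradient of the loss, and this envelope is their main source of looseness. Nguyen, Habrard and Guedj (2026) suggest obtaining it by construction from Lipschitz-constrained networks. We determine how far this can go for tanh networks of arbitrary width with layerwise spectral-norm bounds. We first find the exact order of the envelope for every depth and every choice of bounds. We then show that, with $L\ge2$ hidden layers, fitting a wave of frequency $\omega$ requires a product of norms of exact order $\omega^{3/2}(\log\omega)^{-(L-2)/2}$, although the wave is only $\omega$-Lipschitz. Finally, for a PDE of order $p$, every fixed-depth class that fits the wave has envelope at least $\omega^{6p+3-o(1)}$, against $\omega^{4p+2}$ for bounded band-limited functions. Explicit networks approach the exponent $6p+3$ geometrically fast in the depth.

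## 1 Introduction

Physics-informed machine learning (PIML) fits a network to a partial differential equation (PDE) by penalising its residual at sampled points. Nguyen, Habrard and Guedj (2026), henceforth NHG, certify the population risk through the input gradients of the losses. Their certificate is conditional on a gradient envelope, which they set by sampling and which their ablations identify as the main cause of looseness. They ask whether Lipschitz-constrained networks can give tighter certificates.

The standard way to impose such a constraint is to bound the spectral norm of each weight matrix. Known derivative bounds add up the contributions of the layers (Singla & Feizi, 2020; Entesari et al., 2024). Known obstructions to expressivity concern exact representation, one hidden layer, or other matrix norms (Huster et al., 2018; Anil et al., 2019; Neumayer et al., 2023). These results do not give the smallest envelope of a class that can still solve the PDE.

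Our approach compares two radii of analyticity. The norm bounds determine a number $\Lambda$ such that the worst-case radius has order $\Lambda^{-1}$, and this radius fixes the envelope. At fixed depth, however, the radius at most points is at least $\Lambda^{-2/3}$, up to logarithms, and this radius limits the frequencies that can be fitted. The mismatch raises the envelope to the power $3/2$.

We make three contributions. First, we prove sharp bounds on derivatives of all orders, in which an $\ell^2$ sum over layers replaces the usual $\ell^1$ sum. Second, we find the exact norm needed to fit a frequency at every fixed depth, including the power of the logarithm. Third, we prove that $6p+3$ is the infimum of the envelope exponents attainable at fixed depth.

## 2 Preliminaries

### 2.1 Lipschitz-constrained physics-informed models

Let $\Omega\subset\mathbb R^d$ be a fixed box. Let $\mathcal D=\sum_{|\alpha|=p}a_\alpha\partial^\alpha$ have order $p\ge1$ and real constant coefficients with $\sum a_\alpha^2=1$. Suppose its symbol $a(v)=\sum a_\alpha v^\alpha$ vanishes at a unit vector $\xi$. Then
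$$u_\omega(x)=\sin(\omega\,\xi\cdot x)$$
solves $\mathcal Du=0$. After normalising the operator, the Convection benchmark of NHG has this form with $p=1$. Plane waves of the wave equation have $p=2$.

The PDE loss is $\ell_p=(\mathcal Du)^2$. The data risk $\mathcal R_d(u)$ is the mean of $(u-u_\omega)^2$ over $\Omega$. The initial and boundary risks are means of the same quantity under arbitrary distributions on $\partial\Omega$.

A network with $L$ hidden layers is
$$z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}\tanh(z_l)+b_{l+1},\qquad u=z_{L+1}\in\mathbb R .$$
Given positive *budgets* $s=(s_1,\dots,s_{L+1})$, let $\mathcal N(s)$ contain all such networks with spectral norms $\|W_l\|\le s_l$. Widths and biases are unrestricted. Define
$$P_l=s_1\cdots s_l,\qquad K=P_{L+1},\qquad \Lambda=\Big(\sum_{l=1}^LP_l^2\Big)^{1/2}.$$
Thus $K$ is the certified Lipschitz constant. The best envelope that holds by construction is
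$$U(s)=\sup_{u\in\mathcal N(s)}\ \sup_{x\in\Omega}\ |\nabla\ell_p(x)|^2 .$$

We say that $\mathcal N(s)$ *fits* $\omega$ if it contains a network with $\mathcal R_d\le1/8$. For comparison, the zero function has risk about $1/2$. Let $K_L(\omega)$ and $U_L(\omega)$ be the infima of $K$ and $U(s)$ over budgets with $L$ hidden layers that fit $\omega$.

Unless stated otherwise, constants $c,C>0$ and those implicit in $\asymp$ depend only on $p,\Omega,L$, and $\omega$ is sufficiently large.

### 2.2 The envelope in the PAC-Bayes certificate

With $m\ge2$ collocation points, the component-wise bound of NHG adds to the empirical PDE risk the term
$$\Gamma=\sqrt{2\,\overline C\,(\widehat J+\Delta+\mathcal T)\,K^{\rm PB}/m}.$$
Here $\overline C$ is their calibrated coefficient, $\widehat J\ge0$ is the empirical gradient energy, and $K^{\rm PB}\ge1$ is the KL and confidence penalty. For an envelope $U$ and a clipping level $G<U$, their finite-sample and tail corrections satisfy
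$$\Delta\ge G\sqrt{\ln2/(2m)},\qquad \mathcal T\ge(U-G)(1-2^{-1/m}).$$
Hence $\Delta+\mathcal T\ge U/(2m)$. For every posterior and clipping level,
$$\Gamma\ge\sqrt{\overline C\,U}\big/m. \tag{1}$$

## 3 Sharp limits for Lipschitz-constrained PIML

### 3.1 From spectral norms to the gradient envelope

**Theorem 3.1 (Exact order of the envelope).** *For all budgets, all $u\in\mathcal N(s)$, all unit vectors $v$ and all $k\ge1$,*
$$\|\partial_v^ku\|_\infty\le4\,k!\,K(3\Lambda)^{k-1}.$$
*A network of width one attains $c_kK\Lambda^{k-1}$, where $c_k>0$ depends only on $k$. Moreover,*
$$U(s)\asymp K^4\Lambda^{4p-2},$$
*with constants depending only on $p$ and $d$.*

The envelope assumption of NHG therefore holds for the PDE loss with no dependence on width. For second derivatives, the layerwise chain rule gives order $K\sum_{l\le L}P_l$. With unit budgets, Theorem 3.1 reduces this from $L$ to the optimal $\sqrt L$.

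### 3.2 The norm needed to fit a frequency

Small budgets give a small envelope but may exclude the solution. The next result locates the threshold.

**Theorem 3.2 (Exact price of a frequency).** *We have $K_1(\omega)\asymp\omega^2$ and, for every fixed $L\ge2$,*
$$K_L(\omega)\asymp\frac{\omega^{3/2}}{(\log\omega)^{(L-2)/2}}.$$
*The upper bounds are attained with zero PDE residual and uniform error $O(\omega^{-c})$.*

The second hidden layer saves a factor $\sqrt\omega$, and each further layer saves only $\sqrt{\log\omega}$. The lower bound for $L=1$ is essentially the total-variation bound of Neumayer et al. (2023). The new content is the case $L\ge2$.

### 3.3 Regularity at typical inputs

The envelope also depends on $\Lambda$, which a class might keep small by enlarging only its output layer. The following result shows that this cannot help much.

For a network $f$ of one variable, call $t$ *$r$-regular* if $f$ extends holomorphically to the disc $D(t,r)$ with $|f'|\le2^LK$ there. Write $\Lambda_+=\Lambda+2$.

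**Theorem 3.3 (Cubic law for irregular points).** *For every univariate $f\in\mathcal N(s)$ and every $r>0$, all points of $[0,1]$ are $r$-regular outside a set of measure at most*
$$C\,\Lambda_+^2\,r^3(\log\Lambda_+)^{4L}.$$

Up to logarithms, this is sharp for $\Lambda^{-1}\lesssim r\lesssim\Lambda^{-2/3}$, already when $L=1$. Indeed, the budget allows order $\Lambda^2r^2$ neurons of weight $\pi/r$ with centres $r$ apart. The poles of each neuron make an interval of length $r$ irregular.

### 3.4 The optimal envelope

Let $\gamma_0=0$, $\gamma_1=1$ and $\gamma_{i+1}=2\gamma_i+2\gamma_{i-1}$. Thus $\gamma_1,\gamma_2,\ldots=1,2,6,16,44,\dots$

**Theorem 3.4 (Optimal envelope exponent).** *For every fixed $L\ge1$ and $\eta>0$,*
$$c\,\omega^{6p+3}(\log\omega)^{-C}\ \le\ U_L(\omega)\ \le\ C_\eta\,\omega^{6p+3+2/\gamma_L+\eta}.$$
*For one hidden layer, $U_1(\omega)=\omega^{6p+5+o(1)}$. For any fixed $\varepsilon>0$, the upper bound is attained with total PIML risk at most $\varepsilon$, with a constant that also depends on $\varepsilon$.*

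By comparison, the functions bounded by one with spectrum in the ball of radius $\omega$ include $u_\omega$. Bernstein's inequality gives this class an envelope of order $\omega^{4p+2}$.

## 4 Consequences for bound-aware learning

**Corollary 4.1 (Risk–envelope alternative).** *Fix $L$. Let $\rho$ be any posterior supported on $\mathcal N(s)$, and use any envelope valid on $\mathcal N(s)$. Then at least one of the following holds:*

1. *$\mathcal R_d(\rho)>1/8$, so every true upper bound on the PIML risk exceeds $1/8$.*
2. *$\Gamma\ge c\sqrt{\overline C}\,\omega^{3p+3/2}(\log\omega)^{-C}/m$.*

*Proof.* If the first statement fails, the class fits $\omega$. Apply Theorem 3.4 and (1). ∎

The floor (1) is thus larger by a factor $\omega^{p+1/2-o(1)}$ than with the band-limited envelope, at equal $\overline C$. This holds for every prior, width and training procedure. The table lists the envelope exponents, including the three hidden layers used by NHG.

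| Class | Convection ($p=1$) | Wave ($p=2$) |
|---|---|---|
| Bounded, band-limited | $6$ | $10$ |
| $L=1$ | $11$ | $17$ |
| $L=3$ | in $[9,\,9\frac13]$ | in $[15,\,15\frac13]$ |
| Infimum over fixed $L$ | $9$ | $15$ |

## 5 Conclusion

Spectral-norm constraints make the gradient envelope of a tanh network provable and independent of width. For oscillatory solutions at fixed depth, they also raise it to at least the power $3/2$ of its band-limited value, up to logarithms. Avoiding this loss requires information beyond layerwise spectral norms, a different architecture, or depth that grows with the frequency.

## A Complete Proofs

We use two classical inequalities (DeVore & Lorentz, 1993).

- **Landau–Kolmogorov.** On $\mathbb R$, $\|f'\|_\infty\le C_k\|f\|_\infty^{1-1/k}\|f^{(k)}\|_\infty^{1/k}$.
- **Bernstein's ellipse inequality.** A polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $R^n$ inside the ellipse with foci $\pm1$ and sum of semi-axes $R$. Taking semi-minor axis $1/n$, it is bounded by $e$ on $|z|\le1/n$.

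### A.1 Auxiliary lemmas

**Lemma A.1 (Reduction to one variable).** *If $\mathcal N(s)$ fits $\omega$, there are a univariate network $f$ with budgets $(Cs_1,s_2,\dots,s_{L+1})$, a frequency $\nu\asymp\omega$ and a phase $\phi$ such that*
$$\int_0^1\big(f(t)-\sin(\nu t+\phi)\big)^2dt\le\tfrac18. \tag{2}$$
*For each fixed $k\ge1$ there is also $\theta_k\in C_c^\infty(0,1)$ with $|\theta_k|\le1$ such that $\psi_k=\nu^{-k}\theta_k^{(k)}$ satisfies $\|\psi_k\|_2\le1$ and $\int f\psi_k\ge1/10$.*

*Proof.* Choose a coordinate with $|\xi_i|\ge d^{-1/2}$. By Fubini's theorem, some segment crossing $\Omega$ in that direction has mean squared error at most $1/8$. Rescaling it to $[0,1]$ gives (2).

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi\ge0.9$. Put $\theta_k=\chi\sin(\nu t+\phi-k\pi/2)$. Then $\psi_k=\chi\sin(\nu t+\phi)+O(1/\nu)$, so $\|\psi_k\|_2\le2^{-1/2}+o(1)$. By (2) and Cauchy–Schwarz, $\int f\psi_k\ge0.45-0.25-o(1)$. ∎

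For a smooth real $2\pi$-periodic function $h$, let $h_{[j]}$ be its part with frequencies $2^j\le|k|<2^{j+1}$. Set
$$|h|_{3/2}^2=\sum_k|k|^3|\hat h_k|^2,\qquad B(h)=\sum_{j\ge0}|h_{[j]}|_{3/2},\qquad \mathcal E(h)=\int_0^{2\pi}\frac{|h'|^3}{(1+|h|)^3}.$$
The next lemma adapts the $p$-variation method of Bourdaud et al. (2006).

**Lemma A.2 (Composition at smoothness $3/2$).** *With an absolute constant $C$,*
$$\text{(i) }\ \mathcal E(h)\le CB(h)^2,\qquad\text{(ii) }\ |\tanh h|_{3/2}\le CB(h),\qquad\text{(iii) }\ \|(\tanh h)''\|_1\le2\|h''\|_1 .$$

*Proof.* (i) By the area formula,
$$\mathcal E(h)=\int_{\mathbb R}(1+|y|)^{-3}\sum_{x:\,h(x)=y}h'(x)^2\,dy .$$
Take finitely many points $x_i$ of one level set, in cyclic order. Rolle's theorem gives a zero $x_i^*$ of $h'$ between $x_i$ and the next point. The arcs $[x_i,x_i^*]$ are disjoint.

For real $u,v$ we have $(u-v)^2\le2\big|u|u|-v|v|\big|$. Hence, for $g=h_{[j]}'$,
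$$\sum_i\big(g(x_i)-g(x_i^*)\big)^2\le4\int|gg'|\le C|h_{[j]}|_{3/2}^2 .$$
Minkowski's inequality over $j$ gives $\sum_ih'(x_i)^2\le CB(h)^2$, which proves (i).

(ii) By Parseval's identity, for an absolute constant $c$,
$$|h|_{3/2}^2=c\int_0^{2\pi}\!\!\int_0^\infty|h(x+r)-h(x)-rh'(x)|^2\,\frac{dr}{r^4}\,dx .$$
Apply this to $\tanh h$, and compare $\tanh h(x+r)$ with $\tanh(h(x)+rh'(x))$. Since $\tanh$ is 1-Lipschitz, the substitution $t=rh'(x)$ gives
$$|\tanh h|_{3/2}^2\le2|h|_{3/2}^2+C\int|h'|^3\,V(h),$$
where
$$V(y)=\int_{\mathbb R}\big|\tanh(y+t)-\tanh y-t\operatorname{sech}^2y\big|^2\,\frac{dt}{t^4}.$$
For $|t|\le(1+|y|)/2$, Taylor's theorem bounds the integrand by $Ce^{-2|y|}$. Elsewhere it is at most $8t^{-4}+2t^{-2}\operatorname{sech}^4y$. Thus $V(y)\le C(1+|y|)^{-3}$. Now use (i) and $|h|_{3/2}\le B(h)$.

(iii) Let $\Phi(y)=\int_0^y|\tanh''|$, so that $|\Phi|\le1$. Integration by parts gives
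$$\int|\tanh''(h)|\,h'^2=-\int\Phi(h)h''\le\|h''\|_1 .$$
The chain rule completes the proof. ∎

**Lemma A.3 (Continuum layers).** *Consider a network whose hidden spaces are $L^2(\mu_l)$, for finite atomless measures $\mu_l$, with bounded affine maps and pointwise $\tanh$. On compact input sets it is a uniform limit of finite networks with the same depth and no larger product of norms.*

*Proof.* The pre-activations of layer $l$ form a compact subset of $L^2(\mu_l)$. Choose a finite partition into cells of equal measure whose averaging projection moves this set arbitrarily little. Insert that projection before each $\tanh$. No norm increases, and the output changes arbitrarily little.

Step functions on the partition are preserved by $\tanh$. Their norm is a multiple of the Euclidean norm, and these multiples cancel in the product of operator norms. ∎

**Lemma A.4 (Lattice approximation).** *Let $\varphi\in C_c^\infty(0,1)$ and $\lambda\ge1$, and let $q\ge2$ and $M\ge\lambda^2$ be integers. There are coefficients $|c_i|\le C/M$ such that*
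$$\sup_{t\in\mathbb R}\Big|\varphi(t)-\sum_{i=0}^{M-1}c_i\tanh\big(\lambda(t-i/M)\big)\Big|\le C\lambda^{-q}.$$
*Here $C$ depends only on $q$ and on bounds for finitely many derivatives of $\varphi$.*

*Proof.* Let $\kappa=\frac12\operatorname{sech}^2$, and let $Q$ be the Taylor polynomial of degree $q-1$ of $1/\hat\kappa$ at zero. Then $|Q(\zeta)\hat\kappa(\zeta)-1|\le C|\zeta|^q$ on $\mathbb R$.

Define $g$ by $\hat g(\zeta)=Q(\zeta/\lambda)\hat\varphi(\zeta)$. It is a real combination of derivatives of $\varphi$, so it is supported in $(0,1)$. Moreover,
$$\tfrac12\int g'(b)\tanh(\lambda(t-b))\,db=\big(g*\lambda\kappa(\lambda\,\cdot)\big)(t)=\varphi(t)+O(\lambda^{-q}).$$
The $q$-th derivative of the integrand is $O(\lambda^q)$. By Poisson summation, its Riemann sum with step $1/M$ has error $O((\lambda/M)^q)$. Take $c_i=g'(i/M)/(2M)$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: a complex tube.** For real $x$ and $|y|<\pi/2$,
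$$|\operatorname{Im}\tanh(x+iy)|=\frac{|\sin2y|}{\cosh2x+\cos2y}\le\tan|y| .$$
Also $\tan t\le t+t^3$ on $[0,1]$. So a complex vector $z$ with $|\operatorname{Im}z|\le1$ satisfies
$$|\operatorname{Im}\tanh z|\le|\operatorname{Im}z|+|\operatorname{Im}z|^3 .$$

Take a complex input whose imaginary part has norm at most $r=1/(3\Lambda)$, and put $y_l=|\operatorname{Im}z_l|/P_l$. Then $y_1\le r$, and $y_{l+1}\le y_l+P_l^2y_l^3$ whenever $P_ly_l\le1$. By induction,
$$y_l\le r+8r^3\Lambda^2\le2r,$$
and the condition persists because $2rP_l\le2/3$ for $l\le L$. Thus $u$ is holomorphic on the tube, with $|\operatorname{Im}u|\le2Kr$.

**Step 2: upper bounds.** For $k\ge1$, the $k$-th Taylor coefficient of a function $F$ holomorphic on a disc of radius $r$ is at most $2r^{-k}\sup|\operatorname{Im}F|$. Applying this to $t\mapsto u(x+tv)$ gives the derivative bound. Polarisation bounds mixed derivatives. Since $|\nabla\ell_p|^2=4(\mathcal Du)^2|\nabla\mathcal Du|^2$, we obtain $U(s)\le CK^4\Lambda^{4p-2}$.

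**Step 3: lower bounds.** Take width one, zero biases, $W_1=s_1v^\top$ and $W_l=s_l$ for $l\ge2$. The values $w_l=z_l/P_l$ satisfy $w_{l+1}=\tanh(P_lw_l)/P_l$.

The function $\coth^2t-t^{-2}$ is positive, with limits $2/3$ at zero and $1$ at infinity. It is therefore at least some absolute $c_0>0$. Hence $w_{l+1}^{-2}\ge w_l^{-2}+c_0P_l^2$ when $v\cdot x\ne0$, and we can write
$$u(x)=\frac K\Lambda f(\Lambda\,v\cdot x),\qquad \|f\|_\infty\le c_0^{-1/2},\qquad f'(0)=1 .$$
The Landau–Kolmogorov inequality gives $\|f^{(k)}\|_\infty\ge c_k$.

Pick $t_0$ with $|f^{(p)}(t_0)|\ge c_p/2$. By the mean value theorem for $p$-th differences, some point of $[t_0,t_0+pR]$ has $|f^{(p)}|\le2^pc_0^{-1/2}R^{-p}$. Choose $R=R(p)$ so that this is at most $c_p/4$. The derivative of $(f^{(p)})^2$ then has modulus at least $c(p)$ somewhere.

Finally, choose $v$ with $|a(v)|\ge c(p,d)$, and move that point into $\Omega$ using the first bias. This gives $U(s)\ge cK^4\Lambda^{4p-2}$. ∎

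### A.3 Proof of Theorem 3.2

**Step 1: propagation of a quadratic seminorm.** Take $f$ from Lemma A.1. Compose it with a fixed smooth $2\pi$-periodic function $\iota$ satisfying $\iota(t)=t$ on $[-1,2]$, so that all neurons become periodic. Put $n=\lceil\omega\rceil$ and
$$\|h\|_*^2=\sum_k\min(|k|,n)^3|\hat h_k|^2 .$$
For vector-valued $h$, sum over coordinates. Then $\|Wh+b\|_*\le\|W\|\,\|h\|_*$.

For scalar $h$, let $\bar h$ be its part with frequencies $|k|\le n$. We have
$$B(\bar h)\le C\sqrt{\log n}\,\|h\|_*,\qquad\|h-\bar h\|_2\le Cn^{-3/2}\|h\|_*,\qquad\|\bar h''\|_1\le C\sqrt n\,\|h\|_* . \tag{3}$$
Lemma A.2(ii) therefore gives
$$\|\tanh h\|_*\le|\tanh\bar h|_{3/2}+Cn^{3/2}\|h-\bar h\|_2\le C\sqrt{\log n}\,\|h\|_* .$$
The first layer loses no logarithm, because $B(w\iota+b)\le C|w|$. Thus, for $L\ge2$,
$$\|z_L\|_*\le CP_L(\log n)^{(L-2)/2}.$$

**Step 2: the lower bound.** Integrate twice by parts against $\psi_2$. Lemma A.2(iii) and (3) give
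$$\Big|\int\psi_2\tanh h\Big|\le\|h-\bar h\|_2+2\nu^{-2}\|\bar h''\|_1\le C\omega^{-3/2}\|h\|_* .$$
Since $\int\psi_2=0$, Cauchy–Schwarz over the last hidden layer yields
$$\tfrac1{10}\le CK\omega^{-3/2}(\log\omega)^{(L-2)/2}.$$
For $L=1$, apply Lemma A.2(iii) directly to $h=w\iota+b$. This gives $1/10\le CK\omega^{-2}$.

**Step 3: signals for the upper bound.** Every smooth function of $\xi\cdot x$ has zero residual. After a fixed rescaling, it suffices to approximate $\sin\omega x$ on $[-1,1]$. By Lemma A.3 we may use continuum layers.

Let $\mathcal H=L^2([-2,2],d\tau)$, and define $H_N(x)\in\mathcal H$ by
$$H_N(x)(\tau)=N^{-1}\tanh(N(x-\tau)).$$
Assume $L\ge2$. For $1\le l\le L-2$, let $\mathcal J_l$ be the set of powers of two in $[\omega^{1-2\cdot4^{-l}},\,\omega^{1-4^{-l}}]$. Its size satisfies $J_l\asymp\log\omega$. Let $\mathcal J_{L-1}=\{\omega\}$ and $J_{L-1}=1$. The ideal signals are
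$$h_0(x)(\tau)=x-\tau,\qquad F_l=J_l^{-1/2}(H_N)_{N\in\mathcal J_l},\qquad h_l=J_l^{-1}\sum_{N\in\mathcal J_l}H_N .$$
We implement the chain
$$x\to h_0\to F_1\to h_1\to\cdots\to F_{L-1}\to\sin\omega x .$$
The first map has norm $2$.

**Step 4: the map $F_l\to h_l$ has norm $O(J_l^{-1/2})$.** Regard $G_N(x)=H_N(x)-H_N(0)$ as a function of $\tau\in\mathbb R$. Its Fourier transform is
$$\widehat{G_N(x)}(\zeta)=q_N(\zeta)\int_0^xe^{-i\zeta y}dy,\qquad q_N(\zeta)=\frac{q(\zeta/N)}N,\qquad q(\zeta)=\frac{\pi\zeta}{\sinh(\pi\zeta/2)} . \tag{4}$$
With sums over $\mathcal J_l$, consider the Fourier multiplier
$$(\hat f_N)_N\longmapsto\frac{\sum q_N}{\sum q_N^2}\sum q_N\hat f_N .$$
It sends $(G_N(x))_N$ to $\sum G_N(x)$, and its norm is $\sup_\zeta\sum q_N/(\sum q_N^2)^{1/2}$.

This supremum is bounded by an absolute constant. Indeed, $|\zeta|q_N(\zeta)=R(|\zeta|/N)$ with $R(t)=tq(t)$, and
$$R(2t)/R(t)=2/\cosh(\pi t/2).$$
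This ratio is at least $3/2$ for $t\le1/2$ and at most $1/2$ for $t\ge2$. So $\sum q_N\le C\max q_N$.

Now subtract $F_l(0)$, extend by zero to $\mathbb R$, apply $J_l^{-1/2}$ times the multiplier, restrict to $[-2,2]$, and add $h_l(0)$. This affine map has norm at most $CJ_l^{-1/2}$. It sends $F_l(x)$ to $h_l(x)$ with error $O(e^{-\sqrt\omega})$, because the tails of $G_N(x)$ on $|\tau|>2$ have norm $O(e^{-2N})$.

**Step 5: the map $h_l\to F_{l+1}$ has norm product one.** Use
$$h\longmapsto J_{l+1}^{-1/2}\big(N^{-1}\tanh(Nh)\big)_{N\in\mathcal J_{l+1}} .$$
Give the neurons $(N,\tau)$ the measure $d\tau/(J_{l+1}N^2)$. The linear maps before and after $\tanh$ are then isometries. For $l=0$ the output is exactly $F_1$.

For $l\ge1$, write $h_l(x)(\tau)=g(x-\tau)$ and $M=\max\mathcal J_l$. The function $g$ is odd, and $M^{-1}\tanh(Mt)\le g(t)\le t$ for $t\ge0$. Consequently,
$$0\le\tanh(Nt)-\tanh(Ng(t))\le\begin{cases}\frac43NM^2t^3e^{-Nt},&0\le t\le1/M,\\[2pt]2e^{-N/M},&t>1/M.\end{cases}$$
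The error in $H_N$ thus has $\mathcal H$-norm $O(M^2N^{-7/2}+e^{-N/M})$. With $\beta=4^{-l}$, we have $M\le\omega^{1-\beta}$ and $N\ge\omega^{1-\beta/2}$. The error in $F_{l+1}$ is therefore $O(\omega^{-3/2-\beta/4})$.

**Step 6: the last hidden layer.** By (4), for $0\le\vartheta\le1$,
$$e^{-i\vartheta\omega x}=1-\frac{i\vartheta\omega^2}{q(\vartheta)}\,\widehat{G_\omega(x)}(\vartheta\omega). \tag{5}$$
By Plancherel's theorem, an affine map of norm $O(\omega^{3/2})$ sends $F_{L-1}(x)=H_\omega(x)$ to $(e^{-i\vartheta\omega x})_\vartheta\in L^2[0,1]$. Its error, again due to $|\tau|>2$, is exponentially small.

Let $\Psi(\alpha,\alpha')=\tanh(1+\delta\cos\alpha+\delta\cos\alpha')$. Its Fourier coefficient at $(1,1)$ is real and equals
$$c_\Psi=\tfrac14\delta^2\tanh''(1)+O(\delta^3).$$
Fix a small $\delta$ for which $c_\Psi\ne0$. Averaging over $(\vartheta,\alpha,\alpha')\in[0,1]\times[0,2\pi]^2$ gives the exact identity
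$$\sin\omega x=-c_\Psi^{-1}\,\mathbb E\Big[\Psi\big(\alpha+\vartheta\omega x,\ \alpha'+(1-\vartheta)\omega x\big)\sin(\alpha+\alpha')\Big].$$
This is one hidden layer applied to $(e^{-i\vartheta\omega x})_\vartheta$, with norm product $O(1)$.

**Step 7: combination.** The network has $L$ hidden layers and norm product
$$O\Big(\omega^{3/2}\prod_{l\le L-2}J_l^{-1/2}\Big)=O\big(\omega^{3/2}(\log\omega)^{-(L-2)/2}\big).$$
Each stage has error $O(\omega^{-3/2-c})$, and the later stages amplify it by $O(\omega^{3/2})$. The final error is $O(\omega^{-c})$.

For $L=1$, compute $H_\omega$ and use (5) at $\vartheta=1$. This read-out has norm $O(\omega^2)$ on $\mathcal H$ and exponentially small error. ∎

### A.4 Proof of Theorem 3.3

**Step 1: total energy of a layer.** Compose the network with $\iota$ as in A.3. Theorem 3.1, applied to unit linear functionals of $z_l$, gives $|z_l''|\le CP_l\Lambda_+$.

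Split $B$ at frequency $\Lambda_+^2$. There are $O(\log\Lambda_+)$ lower blocks, and the higher blocks contribute at most $C\|h''\|_2/\Lambda_+$. Hence
$$\sum_jB(z_{l,j})^2\le C\log\Lambda_+\sum_j|z_{l,j}|_{3/2}^2+CP_l^2 .$$
By Lemma A.2(ii),
$$\sum_j|z_{l+1,j}|_{3/2}^2\le Cs_{l+1}^2\sum_jB(z_{l,j})^2 .$$
Start from $\sum_jB(z_{1,j})^2\le CP_1^2$. Induction and Lemma A.2(i) give
$$\sum_j\mathcal E(z_{l,j})\le C\Lambda_+^2(\log\Lambda_+)^{L}\qquad(l\le L). \tag{6}$$

**Step 2: extension through one layer.** Choose $n\asymp\log\Lambda_+$ with $2^{L-n}\Lambda_+\le1/100$, and put $r_l=r(2n)^{L+1-l}$. We may assume $r_1\le1$, since the theorem is otherwise trivial.

Call $t\in[0,1]$ *$l$-good* if $z_l$ extends holomorphically to $D(t,r_l)$ with $|z_l'|\le2^{l-1}P_l$. Every point is $1$-good, and $(L+1)$-good points are $r$-regular.

For real $y$ and $|\zeta-y|\le(1+|y|)/4$,
$$|\cosh\zeta|^2=\sinh^2\operatorname{Re}\zeta+\cos^2\operatorname{Im}\zeta\ge\tfrac12 .$$
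The cosine term suffices when $|y|\le2$, and the other term suffices otherwise. Thus $\tanh$ is holomorphic there, with $|\tanh'|\le2$.

Suppose that $t$ is $l$-good but not $(l+1)$-good. It follows that some coordinate $h$ of $z_l$ satisfies
$$\sup_{D(t,r_{l+1})}|h-h(t)|>\mu/4,\qquad\text{where }\mu=1+|h(t)| .$$

**Step 3: failure forces energy on the real line.** On $D(t,r_l)$ we have $|h-h(t)|\le2^L\Lambda_+$. So the degree-$n$ Taylor polynomial of $h-h(t)$ is accurate to $1/100$ within distance $r_l/2$ of $t$.

Since $r_{l+1}=r_l/(2n)$, Bernstein's ellipse inequality gives a real $t'$ with $|t'-t|\le r_l/2$ and
$$|h(t')-h(t)|\ge\frac{\mu/4-1/100}{e}-\frac1{100}\ge\frac\mu{20}.$$
Until $|h-h(t)|$ first reaches $\mu/20$, we have $1+|h|\le21\mu/20$. The integral of $|h'|/(1+|h|)$ between $t$ and $t'$ is therefore at least $1/21$. Hölder's inequality gives
$$\sum_j\int_{t-r_l/2}^{t+r_l/2}\frac{|z_{l,j}'|^3}{(1+|z_{l,j}|)^3}\ \ge\ \frac1{21^3\,r_l^2}.$$

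Integrate over $t$ and use (6). The points satisfying this inequality have measure at most $Cr_l^3\Lambda_+^2(\log\Lambda_+)^L$. Summing over $l$, with $r_l\le r(2n)^L$, proves the theorem. ∎

### A.5 Proof of Theorem 3.4

**Step 1: extreme budgets.** Suppose that $\mathcal N(s)$ fits $\omega$, and take $f$ from Lemma A.1. The reduction changes $K$ and $\Lambda$ only by constant factors.

Integration by parts against $\psi_{2p+1}$ and Theorem 3.1 give $K\Lambda^{2p}\ge c\omega^{2p+1}$. If $\Lambda\le1$, then
$$K^4\Lambda^{4p-2}\ge(K\Lambda^{2p})^4\ge c\,\omega^{8p+4}.$$
The same final bound holds if $\Lambda\ge1$ and $K\ge\omega^{2p+1}$. It exceeds both claimed lower bounds. We may therefore assume $K\le\omega^{2p+1}$.

**Step 2: the lower bound.** Let
$$r=c_1\Lambda_+^{-2/3}(\log\Lambda_+)^{-4L/3}.$$
Choose $c_1$ so that $r\le1$ and the exceptional set of Theorem 3.3 has measure at most $1/100$. Divide $[0,1]$ into equal intervals of length between $r/4$ and $r/2$. Those containing an $r$-regular point have total length at least $0.99$. On each of them, $f$ is within $1/100$ of a real polynomial of degree $n=O(\log\omega)$.

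Suppose each interval contains at least $10(n+1)$ periods of $\sin(\nu t+\phi)$. Then $90\%$ of each such interval consists of full periods on which the polynomial does not change sign. On half of such a period the sine has the opposite sign. The mean squared error of $f$ over that period is thus at least $\frac12(\frac12-0.02)=0.24$.

This contradicts (2), since $0.99\cdot0.9\cdot0.24>1/8$. Hence $\omega r\le C\log\omega$, and so
$$\Lambda\ge c\,\omega^{3/2}(\log\omega)^{-2L-3/2}.$$
Insert this and Theorem 3.2 into $U(s)\asymp K^4\Lambda^{4p-2}$. Up to logarithms, we obtain $\omega^{6p+3}$ for $L\ge2$ and $\omega^{6p+5}$ for $L=1$.

**Step 3: signals for the upper bound.** We multiply frequencies by composition, as in Telgarsky (2016), and use Hadamard signs to keep the spectral norms small.

Choose a power of two $k\ge2$ such that $n=k^{\gamma_L}\asymp\omega$ and $|\omega\,\xi\cdot x|\le\pi n/2$ on $\Omega$. Choose a power of two $\lambda\asymp\omega^{\eta'}$, where $\eta'>0$ is small. Put $k_0=1$ and, for $1\le l\le L$,
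$$k_l=k^{\gamma_{L-l+1}-\gamma_{L-l}},\qquad M_l=\lambda^2(k_{l+1}\cdots k_L)^3,\qquad N_l=k_lM_l .$$
Then $k_1\cdots k_L=n$ and $k_L=k$. The recursion for $\gamma$ gives $N_l=\lambda^2k_{l-1}$ for $l\ge2$. In particular, $N_l\ge k_{l-1}$ for all $l$.

For $\tau\in[1/4,3/4]$, set
$$y_0=\tau+\frac{\omega\,\xi\cdot x}{2\pi n}\in[0,1].$$
Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\varepsilon',1-\varepsilon']$. Let $\varphi_l(t)=t\chi(t)$ for $l<L$, and let $\varphi_L(t)=\chi(t)\sin(2\pi t-2\pi n\tau)$. Define $Y_0=y_0$ and
$$Y_l=\big(\varphi_l(k_ly_{l-1}-j)\big)_{0\le j<k_l},\qquad y_l=\sum_jY_{l,j}.$$
Each $Y_l$ has at most one nonzero entry. Also $y_l\in[0,1]$ for $l<L$, and $|y_L|\le1$.

Suppose that the fractional parts of $k_1\cdots k_ly_0$ lie in $[\varepsilon',1-\varepsilon']$ for all $1\le l\le L$. Then $y_l$ equals that fractional part for $l<L$, and $y_L=u_\omega(x)$.

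For fixed $x$ and uniform $\tau$, each fractional part is uniform. Hence $\mathbb E_\tau(y_L-u_\omega(x))^2\le8L\varepsilon'$. For some $\tau$, the data, initial and boundary risks of $y_L$ sum to at most $24L\varepsilon'$.

**Step 4: one hidden layer for each map $Y_{l-1}\to Y_l$.** Let $E_l$ consist of $k_{l-1}$ columns of a Hadamard matrix of order $N_l$. Its entries are $\pm1$ and its norm is $\sqrt{N_l}$. Take coefficients $c_i$ from Lemma A.4 for $\varphi_l$ and $M_l$. Given $Y$, compute
$$v=E_lY,\qquad t_i=\sum_{\pm}\tanh\big(\lambda(\pm k_lv_i-i/M_l)\big),\qquad Y'_j=\sum_{i=0}^{M_l-1}c_i\,t_{jM_l+i},$$
where $t$ has indices $0,\dots,N_l-1$ and $0\le j<k_l$.

If $Y=Y_{l-1}$, then $v_i=\pm y_{l-1}$. The sign is irrelevant because $t_i$ is even in $v_i$. Therefore
$$Y_j'=\varphi_l(k_ly_{l-1}-j)+\varphi_l(-k_ly_{l-1}-j)+O(\lambda^{-q})=Y_{l,j}+O(\lambda^{-q}).$$

Compose these $L$ maps and sum the final coordinates. All dimensions and Lipschitz constants are polynomial in $\omega$, with exponents independent of $q$. A sufficiently large fixed $q$ therefore makes the output uniformly $O(1/\omega)$-close to $y_L$.

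The output depends only on $\xi\cdot x$, so its PDE residual vanishes. For small $\varepsilon'$, its total risk is at most $\varepsilon$.

**Step 5: the budgets.** In layer $l$, the linear map before $\tanh$ has norm at most $\sqrt2\,\lambda k_l\sqrt{N_l}$. The map after it has norm at most $C/\sqrt{M_l}$, since its rows have disjoint supports. The final sum has norm $\sqrt{k_L}$, and $|\nabla y_0|\le C$.

Merge consecutive linear maps and use these bounds as budgets. Then
$$P_l\le C\lambda^l(k_1\cdots k_l)^{3/2}\sqrt{M_l}=C\lambda^{l+1}n^{3/2}\quad(l\le L),\qquad K\le C\lambda^Ln^{3/2}\sqrt k .$$
Theorem 3.1 gives $U(s)\le C\lambda^{(L+1)(4p+2)}n^{6p+3}k^2$. Since $k\asymp\omega^{1/\gamma_L}$, a small enough $\eta'$ completes the proof. ∎

## B Limitations

For each fixed $L\ge2$, the envelope exponent is determined only to within $2/\gamma_L$. The frequency results are asymptotic, with unoptimised constants, and make no claim about the numerical certificates reported by NHG. They concern fixed-depth feedforward networks on raw coordinates, without Fourier features or skip connections. The envelope is the one implied by the norm bounds alone, so localisation or direct verification of a trained network may give a smaller one. The second alternative of Corollary 4.1 is specific to the certificate of NHG and retains its factor $\overline C$.

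## C Related works

**Derivative bounds.** Singla & Feizi (2020) and Entesari et al. (2024) bound curvature by accumulating layerwise terms, and can exploit the actual weights. Dick et al. (2026) treat wide random tanh networks. Theorem 3.1 gives the worst case under prescribed spectral norms, for all derivative orders and with matching examples.

**Expressivity under norm constraints.** Anil et al. (2019) give an obstruction to exact representation under spectral constraints. Huster et al. (2018) and Neumayer et al. (2023) bound second-order total variation for $\infty$-norm constraints or one hidden layer. Their idea of propagating a seminorm through the network is the starting point of A.3. Goujon (2026) and Murari et al. (2026) prove universality for other architectures with unrestricted depth. Depth requirements are also studied in arXiv:2612.49038, which we have been able to consult only in part. The role of smoothness $3/2$ for a single composition goes back to Bourdaud & Meyer (1991). We know of no earlier determination of $K_L(\omega)$ for $L\ge2$, nor of a counterpart to Theorems 3.3 and 3.4.
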